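# Draw-and-Flip: Permute-and-flip from a few runs of the exponential mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many runs of the exponential mechanism it takes to produce one run of permute-and-flip. Permute-and-flip is the more accurate of the two, but it is defined by scanning the candidates, whereas the exponential mechanism can often be sampled on sets far too large to scan. We show that a constant expected number of runs always gives an exact sample, using only the scores of the candidates drawn. If the maximum score and the normalizing constant are known, a short algorithm needs fewer than 1.3 runs on average, and its cost is optimal on every instance. If no scores are visible, exact sampling remains possible, and we determine the optimal order of the tail of the number of runs. In that setting we also give a voting rule that uses at most $k$ runs on average, has the privacy guarantee of a single run, and has error within a factor $1+1/k$ of permute-and-flip.

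## 1 Introduction

The permute-and-flip mechanism of McKenna and Sheldon [15] improves on the exponential mechanism [16] for differentially private selection. At the same privacy level its error is stochastically smaller, in some cases by a factor approaching two.

The exponential mechanism nevertheless has a computational advantage. Its output is a Gibbs distribution, so dynamic programming, determinants and perfect simulation can sample it on exponentially large candidate sets. Permute-and-flip has no such product form. Its first step is to find the maximum score, which can be NP-hard even when Gibbs sampling is easy. Ding et al. [4] left open how to obtain comparable algorithms for permute-and-flip, and the solutions we know of each treat one family of problems [2, 7].

In this work we ask whether the exponential mechanism can itself serve as the algorithm:

> *Can permute-and-flip be obtained by running the exponential mechanism a few times, as a black box, and keeping one of the outputs?*

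It can, exactly, and at a cost that does not grow with the number of candidates. The cost depends on what the algorithm is allowed to see.

| The algorithm sees | Number of runs $T$ for an exact sample | Lower bound |
|---|---|---|
| the drawn candidates, their scores, the maximum score and the normalizing constant | $\mathbb E[T]<1.3$ (Theorem 1) | optimal on every instance (Proposition 1) |
| the drawn candidates and their scores | $\mathbb E[T]=O(1)$ (Theorem 2) | optimal up to the constant |
| the drawn candidates only | $\Pr[T>m]=2/(m+1)$ (Theorem 4) | no uniform bound on $\mathbb E[T]$, and no uniform $o(1/m)$ tail (Theorem 5) |

Thus every exact sampler for the exponential mechanism gives one for permute-and-flip with constant overhead. The impossibility in the last row concerns exactness only. A simple vote among a few runs is $\epsilon$-differentially private, is never worse than a single run, and recovers most of the improvement (Theorem 3).

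## 2 Preliminaries

### 2.1 Private Selection

Let $\mathcal R=\{1,\dots,n\}$ be a set of candidates with scores $\vec q\in\mathbb R^n$. Each score changes by at most $\Delta$ between neighboring datasets. A mechanism $\mathcal M$ is $\epsilon$-differentially private if such a change multiplies the probability of each output by at most $e^\epsilon$. Its error is $\mathcal E(\mathcal M,\vec q)=q_*-q_{\mathcal M(\vec q)}$. Throughout, a star subscript denotes the maximum over candidates. We write

$$w_r=\exp\Big(\frac{\epsilon}{2\Delta}q_r\Big),\qquad Z=\sum_r w_r,\qquad \mu_r=\frac{w_r}{Z},\qquad p_r=\frac{w_r}{w_*}.$$

### 2.2 The Two Mechanisms

The exponential mechanism $\mathcal M_{EM}$ returns $r$ with probability $\mu_r$. Permute-and-flip, $\mathcal M_{PF}$, visits the candidates in uniformly random order, tosses a coin of bias $p_r$ at candidate $r$, and stops at the first head. Let $x_r(w)$ be the probability that it returns $r$. This makes sense for every nonzero vector $w\ge0$.

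**Lemma 1.** *The map $x$ is continuous and invariant under scaling of $w$, and*

$$x_r(w)=w_rG_r(w),\qquad G_r(w)=\int_0^{1/w_*}\prod_{s\ne r}(1-w_st)\,dt. \tag{1}$$

Equation (1) describes a race. Candidate $r$ has a clock that rings at an independent uniform time in $[0,1/w_r]$, and the first clock to ring wins. After taking logarithms, this is the noisy-max description of Ding et al. [4].

Our algorithms are governed by the likelihood ratio $g_r=x_r/\mu_r=G_r(\mu)$.

**Lemma 2.** *The ratio $g_r$ is largest at a candidate of maximum score, and for every $r$,*

$$\frac12\le\frac1{1+\mu_*}\le g_r<1.3 .$$

The lower bound shows in passing that the expected error of $\mathcal M_{EM}$ is at most twice that of $\mathcal M_{PF}$, a question left open in [15].

### 2.3 Reductions

**Definition 1 (Reduction).** A *reduction* is a randomized algorithm that makes independent draws from $\mu$, stops after an almost surely finite number $T$ of them, and returns one of the candidates drawn. It is *exact* if its output is distributed as $\mathcal M_{PF}(\vec q)$ for all $n$ and $\vec q$. It has

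- *label access* if it sees only which candidates were drawn;
- *score access* if it also sees their scores;
- *full access* if it is also given $q_*$ and $Z$.

Only the returned candidate is released. When we count operations, we charge unit cost for real arithmetic, elementary functions, dictionary operations, and sampling from explicit distributions. The bounds on $T$ do not depend on this convention.

## 3 Draw-and-Flip Mechanism

Our first reduction draws a candidate from the exponential mechanism and tosses a coin to decide whether to keep it. A best candidate is always kept. Other candidates become less likely to be kept as the run continues.

> **Algorithm 1: Draw-and-flip** (full access)
>
> 1. Set $V=1$.
> 2. Draw $U\sim\text{Uniform}(0,1)$ and set $V\leftarrow V\cdot U^{\mu_*}$.
> 3. Draw $r\sim\mathcal M_{EM}(\vec q)$.
> 4. With probability $\dfrac{V}{1-p_r(1-V)}$, return $r$. Otherwise go to step 2.

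**Theorem 1.** *Draw-and-flip is exact, and $\mathbb E[T]=g_*<1.3$.*

The main text gives the ideas behind each result, and the appendices give complete proofs.

### 3.1 Derivation

Run the race of Lemma 1 with weights $\mu$. If clock $r$ has not rung by time $t$, it rings at rate $\mu_r/(1-\mu_rt)$. This rate factors as

$$\frac{\mu_r}{1-\mu_rt}=\frac1{1-\mu_*t}\cdot\mu_r\cdot\frac{1-\mu_*t}{1-\mu_rt}.$$

The first factor is a rate shared by all candidates, the second is a draw from the exponential mechanism, and the third is a probability. With $V=1-\mu_*t$, these are steps 2, 3 and 4 of Algorithm 1.

### 3.2 Removing the Maximum and the Normalizing Constant

Many samplers provide neither $q_*$ nor $Z$. A few draws reveal little about either quantity, and no number of draws rules out a better candidate that has not yet appeared. Even so, neither quantity is needed.

**Theorem 2.** *There is an exact reduction with score access whose expected numbers of draws and of operations are bounded by an absolute constant, for all $n$, $\vec q$, $\epsilon$ and $\Delta$.*

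*Proof (Sketch).* We construct a bounded unbiased estimator of $g_r$. Since $g_r\ge1/2$, a Bernoulli factory turns it into an acceptance coin for rejection sampling.

To estimate $g_r$, we compare permute-and-flip with the voting rule of Section 4.1, whose likelihood ratio is easy to estimate. The difference is a sum with one term for each candidate $j$, and we sample $j$ from $\mu$. Measuring time in units of $1/\mu_j$ makes the contribution of every other candidate $s$ depend only on the visible ratio $w_s/w_j$.

A product over all candidates remains. We write each factor as a cosine and attach random signs, which turns the product into the cosine of a single sum. What is left is a smooth function of just two means, and a Fourier series estimates it at constant cost. ∎

We have not optimized the constant, and we regard Theorem 2 as a statement about complexity. Algorithms 1 and 2 are the ones intended for use.

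## 4 Selection from Labels Alone

### 4.1 Quota Voting

With label access, the only evidence that a candidate is good is that it is drawn repeatedly. This suggests a vote. Plain majority loses privacy: on two candidates, the majority of three runs selects the worse one with probability about $3\mu_r^2$ when $\mu_r$ is small, which doubles the privacy loss. The remedy is to give each candidate its own secret quota of votes, uniform on $\{1,\dots,k\}$, and to elect the first candidate to reach its quota. The quotas can be generated as the votes arrive.

> **Algorithm 2: Quota voting, $\mathcal M_k$** (label access)
>
> 1. Draw $r\sim\mathcal M_{EM}(\vec q)$, and let $c$ be the number of earlier draws equal to $r$.
> 2. With probability $1/(k-c)$, return $r$. Otherwise go to step 1.

**Theorem 3.** *For every integer $k\ge1$, $\mathcal M_k$ is $\epsilon$-differentially private and $\mathbb E[T]\le k$. Moreover, for all $\vec q$, $r$ and $t\ge0$,*

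$$\Pr[\mathcal E(\mathcal M_k,\vec q)\ge t]\le\Pr[\mathcal E(\mathcal M_{EM},\vec q)\ge t],$$

$$\Pr[\mathcal M_k(\vec q)=r]\le\Big(1+\frac1k\Big)\Pr[\mathcal M_{PF}(\vec q)=r].$$

The family starts at $\mathcal M_1=\mathcal M_{EM}$ and converges to $\mathcal M_{PF}$. The expected error of $\mathcal M_k$ is at most $1+1/k$ times that of $\mathcal M_{PF}$. This factor is approached on two candidates with a large gap, where $\mathcal M_k$ improves on $\mathcal M_{EM}$ by a factor tending to $2k/(k+1)$. For example, three runs on average remove a third of the error there, at no cost in privacy.

### 4.2 An Exact Reduction

Let $N$ be the vector of counts in $m$ draws. Running permute-and-flip with weights $N$ gives the distribution $x(N)$, whose mean is only approximately $x(\mu)$. We correct it with the leave-one-out average

$$\bar x(N)=\sum_{s:N_s\ge1}\frac{N_s}{m}\,x(N-\vec e_s),$$

where $\vec e_s$ is the $s$th unit vector.

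> **Algorithm 3: Jackknifed permute-and-flip** (label access)
>
> 1. Draw $U\sim\text{Uniform}(0,1)$. Set $m=\lfloor2/U\rfloor$ and $c=\binom m2$.
> 2. Run $\mathcal M_{EM}(\vec q)$ independently $m$ times, and let $N$ be the counts.
> 3. Return $r$ with probability $c\,x_r(N)-(c-1)\,\bar x_r(N)$.

The numbers in step 3 sum to one. The next inequality shows that they are nonnegative.

**Lemma 3.** *For every count vector $N$ with total $m\ge2$, and every $r$,*

$$\bar x_r(N)\le\Big(1+\frac{2}{m(m-1)}\Big)x_r(N).$$

**Theorem 4.** *Algorithm 3 is exact. Its number of draws is independent of the data and satisfies $\Pr[T>m]=2/(m+1)$ for all integers $m\ge1$.*

## 5 Optimality of the Reductions

No reduction uses fewer draws than draw-and-flip, even one designed for a single score vector.

**Proposition 1 (Instance Optimality).** *For every $\vec q$, any reduction whose output is distributed as $\mathcal M_{PF}(\vec q)$ has $\mathbb E[T]\ge g_*$.*

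Algorithm 3 has a heavy tail. Our next result shows that this cannot be avoided, so the scores in Theorem 2 are necessary.

**Theorem 5.** *Every exact reduction with label access satisfies*

$$\sup_{\vec q\in\mathbb R^2}\mathbb E[T]=\infty\qquad\text{and}\qquad\limsup_{m\to\infty}\ m\sup_{\vec q\in\mathbb R^2}\Pr[T>m]>0 .$$

*Proof (Sketch).* If $\mu=(\frac{1+h}2,\frac{1-h}2)$, then $x_1=\frac12+\frac h{1+|h|}$. The second derivative of this function jumps at $h=0$, where the best candidate changes. If either conclusion failed, expanding the likelihood ratio of the draws around $h=0$ would exclude such a jump. ∎

## 6 Applications

Theorem 2 immediately gives the following answer to the question of Ding et al. [4].

**Corollary 1.** *If $\mathcal M_{EM}$ can be sampled exactly, together with the score of its output, in expected time $\tau\ge1$, then $\mathcal M_{PF}$ can be sampled exactly in expected time $O(\tau)$.*

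**Words.** Benvenuti et al. [2] select a word of length $d$ over $a$ letters, scored by its negated Hamming distance to a private word. Here $\mathcal M_{EM}$ randomizes the letters independently, $q_*=0$, and $Z=(1+(a-1)e^{-\epsilon/(2\Delta)})^d$. Algorithm 1 therefore samples $\mathcal M_{PF}$ in expected time $O(d)$, without evaluating any of its probabilities.

**Paths and trees.** Suppose the score is a sum of edge weights. For paths in an acyclic graph, dynamic programming supplies $q_*$, $Z$ and the draws. For spanning trees, the greedy algorithm and the matrix-tree theorem do so. In both cases Algorithm 1 runs in expected polynomial time.

**Cuts.** Let the candidates be the cuts of a graph of maximum degree three, scored by size, under edge privacy. Then $\mathcal M_{EM}$ is an Ising model, which has an exact sampler with polynomial expected time when $\epsilon$ is a small enough constant [6]. By Corollary 1 so does $\mathcal M_{PF}$, although computing $q_*$ is NP-hard [23]. This example concerns complexity only: by Lemma 2, the two mechanisms are close when $\mu_*$ is small.

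## 7 Related Work

McKenna and Sheldon [15] describe both mechanisms as stopping rules applied to *uniform* draws, made with or without replacement. That comparison prompted our question. Ding et al. [4] identified permute-and-flip with report noisy max under exponential noise. Quota voting also turns out to be a noisy max, and its privacy proof is the usual one for noise with a log-Lipschitz tail [22]. The new point is that it can be run on labels alone.

Gillenwater et al. [7] implement permute-and-flip for top-$k$ sequences by modifying their sampler for the joint exponential mechanism. Benvenuti et al. [2] treat words and Markov chain trajectories by first sampling a Hamming distance, whose probabilities they express as inclusion-exclusion sums. Both constructions rely on counting candidates by score. Our reductions assume no structure in the candidates.

Repeating a private algorithm a random number of times and releasing its best output was studied in [13, 20]. Those results apply to arbitrary private algorithms and increase the privacy parameter. Ours use the form of the exponential mechanism and leave the parameter unchanged.

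Algorithm 1 is an instance of Poisson thinning [12], and is close in spirit to the Poisson races of [14]. Transforming samples of an unknown distribution exactly is the subject of Bernoulli factories [10, 18] and their multivariate versions [17, 19]. Dughmi et al. [5] use such methods to sample exponential weights from coins. Our proof of Theorem 2 uses Huber's linear factory [9] and the Poisson product estimator [3]. Algorithm 3 combines the jackknife [21] with the monotone approximation scheme of [11, 18]. In both cases, the work specific to permute-and-flip lies in obtaining bounds independent of $n$.

The principle that smoothness controls the tail of $T$ is due to [8, 18]. The function in Theorem 5 has integer smoothness exponent, a case outside the characterization in [8], so we give a direct argument.

## 8 Conclusions and Open Questions

Permute-and-flip can be sampled exactly wherever the exponential mechanism can, at a constant factor in expected cost. Most of its advantage is available from a vote that never looks at a score. Three questions remain:

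1. What is the best constant with score access? In particular, can it match the worst case of draw-and-flip?
2. The number of draws in Algorithm 1 depends on the data and must be hidden, as with other rejection samplers [1]. In Algorithm 3 it is independent of the data but has infinite mean. With score access, can it be independent of the data and have finite mean?
3. Can the exponential mechanism be recovered from a constant expected number of runs of permute-and-flip?

## A Probability Mass Functions

We prove Lemmas 1 and 2, and then derive the corresponding formulas for quota voting, which Appendices B and C both use.

**Proof of Lemma 1.** Generate the random order by sorting independent uniform keys in $[0,1]$. Given that $r$ has key $u$, each other candidate $s$ independently precedes $r$ and shows heads with probability $p_su$. Hence

$$x_r=p_r\int_0^1\prod_{s\ne r}(1-p_su)\,du.$$

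This expression is continuous and scale-invariant. Substituting $u=w_*t$ gives (1). ∎

**Proof of Lemma 2.** We have

$$g_r=\int_0^{1/\mu_*}\frac{\prod_s(1-\mu_st)}{1-\mu_rt}\,dt,$$

so $\mu_r\le\mu_{r'}$ implies $g_r\le g_{r'}$.

For the lower bound, Bernoulli's inequality gives $1-\mu_st\ge(1-\mu_*t)^{p_s}$. Since $\sum_sp_s=1/\mu_*$,

$$g_r\ge\int_0^{1/\mu_*}(1-\mu_*t)^{1/\mu_*}\,dt=\frac1{1+\mu_*}.$$

For the upper bound, the case $\mu_*=1$ is trivial, so let $\lambda=1/\mu_*-1>0$. Then

$$g_*\le\int_0^{1/\mu_*}e^{-(1-\mu_*)t}\,dt=\Big(1+\frac1\lambda\Big)(1-e^{-\lambda}).$$

The derivative of the right side has the sign of $1+\lambda+\lambda^2-e^\lambda$. Because $(e^\lambda-1-\lambda)/\lambda^2$ is increasing, this sign changes exactly once, from positive to negative, at some $\lambda_0$. It is still positive at $1.77$, since $e^{1.77}<5.88<1+1.77+1.77^2$. Using $e^{\lambda_0}=1+\lambda_0+\lambda_0^2$ and $\lambda_0>1.77$, the maximum is

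$$1+\frac1{1+\lambda_0+1/\lambda_0}<1.3.\qquad∎$$

For $u\ge0$ define

$$f_k(u)=e^{-ku}\sum_{j=0}^{k-1}\frac{(ku)^j}{j!},\qquad S_k(u)=e^{-ku}\sum_{j=0}^{k-1}\Big(1-\frac jk\Big)\frac{(ku)^j}{j!}.$$

Also put $f_\infty(u)=\mathbf 1\{u<1\}$ and $S_\infty(u)=(1-u)_+$. For finite or infinite $k$, let

$$G^{(k)}_r(w)=\int_0^\infty f_k(w_rt)\prod_{s\ne r}S_k(w_st)\,dt. \tag{2}$$

Then $G_r^{(\infty)}=G_r$.

**Lemma 4.** *Let $k$ be finite.*

1. $\Pr[\mathcal M_k(\vec q)=r]=w_rG_r^{(k)}(w)$.
2. *The ratio $f_k/S_k$ is nondecreasing, $S_k\le f_k$, and $(1-u)_+\le S_k(u)\le e^{-u}$.*
3. *Let $A\sim\mathrm{Gamma}(k)/k$, $B_s\sim\mathrm{Gamma}(k+1)/k$ and $U_s\sim\mathrm{Uniform}(0,1)$ be independent. Then*

$$G_r^{(k)}(w)=\mathbb E\Big[\min\Big(\frac A{w_r},\ \min_{s\ne r}\frac{U_sB_s}{w_s}\Big)\Big]. \tag{3}$$

*Proof.* **Part 1.** A uniform quota in $\{1,\dots,k\}$ equals $c+1$ with probability $1/(k-c)$, given that it exceeds $c$. So Algorithm 2 returns the first candidate to reach its independent uniform quota.

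Generate the draws by merging independent Poisson processes, with rate $kw_r$ for candidate $r$. The merged labels are independent with law $\mu$. Candidate $r$ reaches its quota at time $Y_r/w_r$, where the $Y_r$ are independent and identically distributed. Conditioning on the number of arrivals gives $\Pr[Y_r>u]=S_k(u)$. Conditioning on the quota shows that $Y_r$ has density $f_k$. Thus $Y_r/w_r$ is the smallest of these times with probability $w_rG_r^{(k)}(w)$.

**Part 2.** If $J\sim\mathrm{Poisson}(ku)$, then $S_k(u)/f_k(u)=1-\mathbb E[J\mid J<k]/k$. This is at most one. It is nonincreasing, because the derivative of $\mathbb E[J\mid J<k]$ with respect to $\log u$ is the conditional variance. Finally, $S_k(0)=1$ and $S_k'=-f_k$ lies between $-1$ and $-S_k$, which gives both bounds on $S_k$.

**Part 3.** We have $\Pr[A>u]=f_k(u)$. The density of $B_s$ at $b$ is $b$ times that of $A$. Hence $U_sB_s$ has density $\mathbb E[\mathbf 1\{B_s>u\}/B_s]=\Pr[A>u]=f_k(u)$, and its tail is $S_k$. The integrand in (2) is therefore the probability that the minimum in (3) exceeds $t$. ∎

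## B Proofs for Section 3: Draw-and-Flip Mechanism

### B.1 Proof of Theorem 1

Imagine that Algorithm 1 continues forever, and that its output is the first draw whose coin shows heads. Let $V_i$ be the value of $V$ in round $i$, and put $t_i=(1-V_i)/\mu_*$. The numbers $-\mu_*^{-1}\log(1-\mu_*t_i)$ are partial sums of independent standard exponentials. So the $t_i$ form a Poisson process on $[0,1/\mu_*)$ with intensity $1/(1-\mu_*t)$.

A point at $t$ independently receives the label $r$ and a head with probability $\mu_r(1-\mu_*t)/(1-\mu_rt)$. By the marking theorem, the heads with label $r$ form a Poisson process of intensity $\mu_r/(1-\mu_rt)$, and these processes are independent over $r$. Process $r$ has no point before $t$ with probability $1-\mu_rt$. Hence the first head has label $r$ with probability

$$\int_0^{1/\mu_*}\mu_r\prod_{s\ne r}(1-\mu_st)\,dt=x_r.$$

For any reduction, the decision to make the $i$th draw is independent of the value of that draw. Summing over $i$ gives

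$$\mathbb E[\text{number of draws equal to }r]=\mu_r\,\mathbb E[T]. \tag{4}$$

Let $r$ have maximum score. Algorithm 1 returns $r$ as soon as it is drawn, so the left side of (4) is $x_r$. By Lemma 2, $\mathbb E[T]=g_r=g_*<1.3$. ∎

### B.2 Proof of Theorem 2

We use the following published result.

**Linear Bernoulli factory** ([9, Theorem 1]). *Given $C>1$ and $\eta\in(0,1)$, there is an algorithm that takes independent coins of unknown bias $p\le(1-\eta)/C$ and returns a coin of bias exactly $Cp$, using at most $9.5\,C/\eta$ input coins in expectation.*

That algorithm performs a constant number of operations per input coin. We also need an estimator for smooth functions of a mean.

**Lemma 5.** *Let $F:\mathbb R^2\to\mathbb R$ be infinitely differentiable. From independent copies of a random vector $X\in[-2,2]^2$, one can construct an unbiased estimator of $F(\mathbb E X)$ whose absolute value, expected number of copies and expected number of operations are bounded in terms of $F$ alone.*

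*Proof.* Multiply $F$ by a smooth cutoff that equals one on $[-2,2]^2$ and is supported in $(-3,3)^2$, and extend the product with period $2\pi$. On $[-2,2]^2$ this gives

$$F(z)=\sum_{\nu\in\mathbb Z^2}c_\nu e^{i\langle\nu,z\rangle},\qquad\sum_\nu|c_\nu|(1+|\nu|^2)<\infty.$$

Fix $\nu$ and put $\kappa=8|\nu|^2$, so that $\langle\nu,X\rangle^2\le\kappa$. Draw $J\sim\mathrm{Poisson}(\kappa+1)$, take $J$ copies of $X$, and set

$$Y_\nu=e\prod_{l=1}^J\frac{\kappa+i\langle\nu,X_l\rangle}{\kappa+1}.$$

Each factor of the product has modulus at most one, so $|Y_\nu|\le e$. The Poisson generating function gives

$$\mathbb E[Y_\nu]=e\cdot\exp\big(\kappa+i\langle\nu,\mathbb EX\rangle-(\kappa+1)\big)=e^{i\langle\nu,\mathbb EX\rangle}.$$

Let $K=\sum_\nu|c_\nu|$, which we may assume is positive. Choose $\nu$ with probability $|c_\nu|/K$, and return the real part of $Kc_\nu Y_\nu/|c_\nu|$. This is unbiased and bounded by $eK$. The expected number of copies is $K^{-1}\sum_\nu|c_\nu|(1+8|\nu|^2)$, and each copy takes a constant number of operations. ∎

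Fix a candidate $r$ whose score is known. Call a quantity *cheap* if, with score access, it has an unbiased estimator whose absolute value and expected cost are bounded by absolute constants. Write $\tilde g_r=G_r^{(3)}(\mu)=\Pr[\mathcal M_3(\vec q)=r]/\mu_r$. Steps 1 to 3 show that $g_r$ is cheap, and Step 4 builds the reduction.

**Step 1: $\tilde g_r$ is cheap.** Let $N$ be the counts after $l$ draws, and put

$$W_l=\tfrac13\,\mathbf 1\{N_r<3\}\prod_{s\ne r}(1-N_s/3)_+ .$$

Given these draws, $W_l$ is the probability that $\mathcal M_3$ rejects all of them and would accept $r$ if it came next. Hence $\tilde g_r=\sum_{l\ge0}\mathbb E[W_l]$. Each draw is rejected with probability at most $2/3$, so $W_l\le(2/3)^l$. Choose $l$ with probability $\frac13(2/3)^l$, make $l$ draws, and return $3(3/2)^lW_l\in[0,3]$.

**Step 2: a formula for $g_r-\tilde g_r$.** For $\theta\in[0,1]$, let

$$f^\theta=(1-\theta)f_3+\theta f_\infty,\qquad S^\theta=(1-\theta)S_3+\theta S_\infty.$$

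We claim that for all $u\ge0$,

$$(1-u)_+\le S^\theta(u)\le e^{-u},\qquad e^uf^\theta(u)\le e, \tag{5}$$

$$|f_\infty(u)-f_3(u)|\le34u^3e^{-2u},\qquad|S_\infty(u)-S_3(u)|\le34u^3e^{-2u}. \tag{6}$$

The bounds (5) follow from Lemma 4 and from $e^uf_3(u)=e^{-2u}(1+3u+\frac92u^2)\le\frac94$. For (6) with $u<1$, we have

$$f_\infty(u)-f_3(u)=\Pr[\mathrm{Poisson}(3u)\ge3]\le\tfrac92u^3.$$

Integrating from $0$ gives the same bound for $|S_\infty-S_3|$, and $\frac92e^2<34$. For $u\ge1$, both differences are at most $f_3(u)\le\frac{17}2u^2e^{-3u}$.

Now let

$$H(\theta)=\int_0^\infty f^\theta(\mu_rt)\prod_{s\ne r}S^\theta(\mu_st)\,dt.$$

This is a polynomial in $\theta$, and $g_r-\tilde g_r=\int_0^1H'(\theta)\,d\theta$. By the product rule, $H'$ has one term for each candidate $j$. In that term substitute $v=\mu_jt$, and write

$$u_s=\mu_st=v\,\frac{w_s}{w_j},\qquad\lambda=\sum_su_s=\frac v{\mu_j},\qquad dt=\mu_j\,\frac{\lambda^2}{v^2}\,dv.$$

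Inserting the factor $1=e^{-\lambda}\prod_se^{u_s}$, we obtain

$$g_r-\tilde g_r=\int_0^1\sum_j\mu_j\int_0^\infty\frac{D\,\Phi}{v^2}\,dv\,d\theta, \tag{7}$$

where

$$\Phi=\lambda^2e^{-\lambda}\prod_{s\notin\{r,j\}}e^{u_s}S^\theta(u_s),\qquad D=\begin{cases}e^v(f_\infty-f_3)(v)&j=r,\\[2pt] e^v(S_\infty-S_3)(v)\cdot e^{u_r}f^\theta(u_r)&j\ne r.\end{cases}$$

Draw $\theta$ uniformly, $j$ from $\mu$, and $v$ from the density $ve^{-v}$, independently. Then (7) says that

$$g_r-\tilde g_r=\mathbb E\big[De^vv^{-3}\cdot\Phi\big].$$

The weight $De^vv^{-3}$ can be computed from the identities and scores of $r$ and $j$. By (5) and (6), its absolute value is at most $34e$.

**Step 3: estimating $\Phi$.** Fix $\theta$, $j$ and $v$. Put $\beta_r=\beta_j=0$, and for all other $s$ put

$$\beta_s=\frac{\arccos\big(e^{u_s}S^\theta(u_s)\big)}{u_s}.$$

The argument of the arccosine lies in $[0,1]$ by (5), and $\beta_s$ can be computed once $s$ has been drawn.

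We claim that $0\le\beta_s\le\pi/2$. This is clear if $u_s\ge1$. For $u<1$, (5) and the concavity of the sine give

$$e^uS^\theta(u)\ge1-u^2\ge1-2\sin^2(\pi u/4)=\cos(\pi u/2),$$

which proves the claim.

Give each candidate an independent uniform sign $\sigma_s$. A sign is generated when first needed and stored until the current estimate is complete. Let

$$a=\frac{\mu_j}{\mu_j+v}=\frac1{1+\lambda},\qquad b=\sum_s\mu_s\sigma_s\beta_s.$$

Since $\lambda\mu_s=u_s$, independence of the signs gives

$$\mathbb E_\sigma[\cos(\lambda b)]=\prod_s\cos(u_s\beta_s)=\prod_{s\notin\{r,j\}}e^{u_s}S^\theta(u_s).$$

Therefore $\Phi=\mathbb E_\sigma[F(a,b)]$, where

$$F(a,b)=\begin{cases}(1/a-1)^2\,e^{1-1/a}\cos\big((1/a-1)b\big)&a>0,\\0&a\le0.\end{cases}$$

This function does not depend on the instance. It is infinitely differentiable on $\mathbb R^2$, because for $a>0$ each partial derivative is bounded by $e^{-1/a}$ times a polynomial in $1/a$ and $|b|$.

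Given the signs, we can sample a vector $X\in[-2,2]^2$ with mean $(a,b)$.

- For the first coordinate, repeat the following until a value is output. With probability $v/(1+v)$ output $0$. Otherwise make a draw, and output $1$ if it equals $j$. The result is $1$ with probability $\mu_j/(\mu_j+v)=a$, and the expected number of repetitions is at most $1+1/v$.
- For the second coordinate, draw $s\sim\mu$ and output $\sigma_s\beta_s$.

Apply Lemma 5 conditionally on the signs. This gives an unbiased estimator of $\Phi$ that is bounded by an absolute constant and has expected cost $O(1+1/v)$. Under the density $ve^{-v}$ we have $\mathbb E[1/v]=1$. So $g_r-\tilde g_r$ is cheap, and by Step 1 so is $g_r$.

**Step 4: the reduction.** Let $Y$ be the estimator of $g_r$, and let $B\ge1$ be an absolute constant with $|Y|\le B$. Generate a fresh $Y$ and toss a coin of bias $(1-Y/B)/2$. Unconditionally, this coin has bias $p=(1-g_r/B)/2$, and $2p\le1-1/(2B)$ by Lemma 2. The linear factory with $C=2$ and $\eta=1/(2B)$ then yields a coin of bias $1-g_r/B$ from at most $38B$ independent estimates in expectation.

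The reduction draws $r\sim\mu$, tosses this last coin, returns $r$ on tails, and otherwise starts again. One round returns $r$ with probability $\mu_rg_r/B=x_r/B$. So the output has law $x$, and the expected number of rounds is $B$. By Wald's identity, the total expected cost is $O(B^2)$. ∎

## C Proofs for Section 4: Selection from Labels Alone

### C.1 Proof of Theorem 3

**Number of draws.** Every draw is accepted with probability at least $1/k$, so $\mathbb E[T]\le k$.

**Privacy.** By (3), $G_r^{(k)}$ is nonincreasing in each coordinate and homogeneous of degree $-1$. Weights from neighboring datasets satisfy $e^{-\epsilon/2}w\le w'\le e^{\epsilon/2}w$. Hence

$$w_r'\,G_r^{(k)}(w')\le e^{\epsilon/2}w_r\,G_r^{(k)}(e^{-\epsilon/2}w)=e^\epsilon\,w_r\,G_r^{(k)}(w).$$

**Comparison with $\mathcal M_{EM}$.** By (2),

$$\frac{\Pr[\mathcal M_k(\vec q)=r]}{\mu_r}=Z\int_0^\infty\frac{f_k(w_rt)}{S_k(w_rt)}\prod_sS_k(w_st)\,dt.$$

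List the candidates by increasing score. By Lemma 4, this ratio is nondecreasing along the list. So the differences $\Pr[\mathcal M_k(\vec q)=r]-\mu_r$ are first nonpositive and then nonnegative. They sum to zero, so their sum over any initial segment is nonpositive. The candidates with error at least $t$ form such a segment.

**Comparison with $\mathcal M_{PF}$.** For fixed $(U_s)$, the minimum in (3) is a concave function of $A$ and $(B_s)$. Since $\mathbb E[A]=1$ and $\mathbb E[B_s]=1+1/k$, Jensen's inequality gives

$$G_r^{(k)}(w)\le\Big(1+\frac1k\Big)\mathbb E\Big[\min\Big(\frac1{w_r},\ \min_{s\ne r}\frac{U_s}{w_s}\Big)\Big]=\Big(1+\frac1k\Big)G_r(w).\qquad∎$$

For the tightness claim after the theorem, take $w=(1,w_2)$ with $w_2\to0$. Then $G_2^{(k)}\to\mathbb E[U_1B_1]=(k+1)/(2k)$, while $G_2=1/2$ and $\mu_2/w_2\to1$.

### C.2 Proof of Lemma 3

If $N_r=0$, both sides vanish. Assume $N_r\ge1$, and write

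$$\ell=\max_sN_s,\qquad P(t)=\prod_{s\ne r}(1-N_st),\qquad G=G_r(N)=\int_0^{1/\ell}P(t)\,dt.$$

By (1), $x_r(N)=N_rG$ and $\bar x_r(N)=(N_r/m)\,\Sigma$, where

$$\Sigma=\sum_{s:N_s\ge1}\big(N_s-\mathbf 1\{s=r\}\big)\,G_r(N-\vec e_s).$$

It suffices to prove that $\Sigma\le mG+2G/(m-1)$.

Let $P_s$ be the integrand of $G_r(N-\vec e_s)$ in (1). Then $P_r=P$, and for $s\ne r$ we have $P_s=P+t\prod_{j\ne r,s}(1-N_jt)$. Therefore

$$\sum_s\big(N_s-\mathbf 1\{s=r\}\big)P_s(t)=(m-1)P(t)-tP'(t).$$

Integrating by parts over $[0,1/\ell]$ gives

$$\Sigma=mG-\frac{P(1/\ell)}\ell+R,$$

where $R$ is the contribution to $\Sigma$ from $t>1/\ell$. The integral for $N-\vec e_s$ extends beyond $1/\ell$ only if $s$ is the unique maximizer of $N$. In that case $\ell\ge2$, because $m\ge2$, and the integral ends at $1/(\ell-1)$.

**Case 1: the maximizer is not unique.** Then $R=0$ and $P(1/\ell)\ge0$, so $\Sigma\le mG$.

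**Case 2: $r$ is the unique maximizer.** The polynomial $P$ is nonincreasing on $[0,1/(\ell-1)]$, so

$$R=(\ell-1)\int_{1/\ell}^{1/(\ell-1)}P(t)\,dt\le\frac{P(1/\ell)}\ell.$$

Again $\Sigma\le mG$.

**Case 3: some $s\ne r$ is the unique maximizer.** Write $P(t)=(1-\ell t)Q(t)$, where $Q(t)=\prod_{j\ne r,s}(1-N_jt)$. Then $P(1/\ell)=0$, and $Q$ is nonincreasing on $[0,1/(\ell-1)]$. So

$$R=\ell\int_{1/\ell}^{1/(\ell-1)}\big(1-(\ell-1)t\big)Q(t)\,dt\le\frac{Q(1/\ell)}{2\ell(\ell-1)}.$$

Let $L=m-\ell-N_r$ be the total count outside $r$ and $s$. For $0\le t\le1/\ell$,

$$\frac{Q(t)}{Q(1/\ell)}=\prod_{j\ne r,s}\Big(1+\frac{N_j(1-\ell t)}{\ell-N_j}\Big)\ge1+\frac{L(1-\ell t)}{\ell-1}.$$

Multiplying by $1-\ell t$ and integrating, we get

$$G\ge\frac{Q(1/\ell)}{2\ell(\ell-1)}\Big(\ell-1+\frac{2L}3\Big).$$

Since $N_r\le\ell-1$, we have $m-1\le2(\ell-1)+L$. The last factor is therefore at least $(m-1)/2$, and $R\le2G/(m-1)$. ∎

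### C.3 Proof of Theorem 4

Lemma 3 says that $\bar x_r\le(1+1/c)x_r$. Since $(c-1)(1+1/c)\le c$, step 3 of Algorithm 3 defines a probability distribution. It is supported on the candidates drawn. Also,

$$\Pr[T>m]=\Pr\Big[U\le\frac2{m+1}\Big]=\frac2{m+1},\qquad\Pr[T=m]=\frac2{m(m+1)}\quad(m\ge2).$$

Let $z_m$ be the expectation of $x(N)$ when $N$ counts $m$ draws. Deleting a uniformly random draw leaves $m-1$ independent draws, so $\mathbb E[\bar x(N)]=z_{m-1}$. The output distribution is therefore

$$\sum_{m\ge2}\frac2{m(m+1)}\Big[\binom m2z_m-\Big(\binom m2-1\Big)z_{m-1}\Big]=\sum_{m\ge2}\Big[\frac{m-1}{m+1}z_m-\frac{m-2}mz_{m-1}\Big].$$

This telescopes to $\lim_mz_m$. By the law of large numbers and Lemma 1, $x(N)=x(N/m)$ converges to $x(\mu)$ almost surely. Bounded convergence gives $\lim_mz_m=x(\mu)$. ∎

## D Proofs for Section 5: Optimality of the Reductions

### D.1 Proof of Proposition 1

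A reduction can return $r$ only after drawing it. By (4), $x_r\le\mu_r\mathbb E[T]$ for every $r$. ∎

### D.2 Proof of Theorem 5

For $|u|<1$, let $\Pr_u$ be the law of the run, including its internal randomness, when $\mu=(\frac{1+u}2,\frac{1-u}2)$. Encode the draws as signs $X_i$ of mean $u$. By exactness, candidate 1 is returned with probability

$$\phi(u)=\frac12+\frac u{1+|u|}.$$

For $0<h\le1/4$, consider the difference

$$\Lambda(h)=\big[\phi(2h)-\phi(-2h)\big]-2\big[\phi(h)-\phi(-h)\big]=-\frac{4h^2}{(1+h)(1+2h)}. \tag{8}$$

We show that if either conclusion of the theorem fails, then $\Lambda(h)=o(h^2)$ as $h\to0$, contradicting (8).

Let $S=X_1+\dots+X_T$ and $\rho=\max(|S|,\sqrt T)\ge1$. Let $A_h$ be the event $\{\rho>1/h\}$. We first prove that

$$\sup_{|u|\le2h}{\Pr}_u[A_h]=o(h^2). \tag{9}$$

**Case 1: $\sup_u\mathbb E_u[T]\le C<\infty$.** Wald's second identity gives $\mathbb E_0[S^2]=\mathbb E_0[T]$. So $\mathbb E_0[\rho^2]<\infty$, and $\Pr_0[A_h]=o(h^2)$. One draw under $\Pr_u$ has relative entropy at most $u^2$ with respect to one under $\Pr_0$. By Wald's identity, the stopped run has relative entropy at most $Cu^2$. For every $\gamma>0$ and $|u|\le2h$, the variational inequality for relative entropy gives

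$$\gamma\,{\Pr}_u[A_h]\le Cu^2+\log\mathbb E_0\big[e^{\gamma\mathbf 1_{A_h}}\big]\le4Ch^2+e^\gamma\,{\Pr}_0[A_h].$$

Divide by $\gamma h^2$, let $h\to0$, and then let $\gamma\to\infty$. This proves (9).

**Case 2: $\sup_u\Pr_u[T>m]=o(1/m)$.** Take $m=\lfloor1/(4h^2)\rfloor$, so that $\Pr_u[T>m]=o(h^2)$ uniformly in $u$. Let

$$W=\sum_{i\le\min(T,m)}(X_i-u).$$

This is a stopped martingale with increments bounded by two. Burkholder's inequality gives, for an absolute constant $C'$ and uniformly in $u$,

$$\mathbb E_u[W^4]\le C'\,\mathbb E_u[\min(T,m)^2]=C'\sum_{j=0}^{m-1}(2j+1)\,{\Pr}_u[T>j]=o(m).$$

On $A_h\cap\{T\le m\}$ we have $|S|>1/h$ and $|u|T\le1/(2h)$, so $|W|>1/(2h)$. By Markov's inequality this event has probability at most $16h^4\cdot o(m)=o(h^2)$. This proves (9).

**Deducing the contradiction.** The likelihood ratio of a stopped run under $\Pr_u$ with respect to $\Pr_0$ is

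$$L_u=e^{S\operatorname{artanh}u}\,(1-u^2)^{T/2}.$$

Outside $A_h$, and for $|u|\le2h$, Taylor expansion gives

$$L_u-L_{-u}=2\sinh(S\operatorname{artanh}u)\,(1-u^2)^{T/2}=2Su+O(h^3\rho^3),$$

with an absolute implied constant. The linear terms cancel in the combination (8). Splitting each value of $\phi$ according to whether $A_h$ occurs, we obtain

$$|\Lambda(h)|\le O(h^3)\,\mathbb E_0\big[\rho^3\,\mathbf 1\{\rho\le1/h\}\big]+6\sup_{|u|\le2h}{\Pr}_u[A_h].$$

The second term is $o(h^2)$ by (9). Taking $u=0$ in (9) gives $\Pr_0[\rho>z]=o(z^{-2})$, so the expectation in the first term is at most

$$\int_0^{1/h}3z^2\,{\Pr}_0[\rho>z]\,dz=o(1/h).$$

Hence $\Lambda(h)=o(h^2)$, which contradicts (8). ∎
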